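# Logistic Q-Learning Without Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how optimization errors propagate through Q-REPS, the algorithm of Bas-Serrano, Curi, Krause and Neu (2021). Our main result is a guarantee that has no concentrability coefficient, is linear in the errors where earlier bounds involve their square roots, and also holds for the last policy. It gives a $1/K$ rate under a condition on the two step sizes, and we show that such a condition is needed. For every pair of constant step sizes, there is a four-state linear MDP in which Q-REPS stays suboptimal even with exact updates, so the original error-propagation theorem is false as stated. Under mild regularity conditions, we determine exactly which step-size schedules tolerate vanishing errors. We also extend the guarantee to arbitrary MDPs and function classes.

## 1 INTRODUCTION

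Q-REPS evaluates policies by minimizing a convex loss, the logistic Bellman error (LBE), and improves them by a softmax step. The main theorem of Bas-Serrano et al. (2021) bounds the suboptimality of the resulting policies in terms of the errors $\varepsilon_k$ made in minimizing this loss. Its leading error term is a multiple of $C_\gamma\sum_k\sqrt{\varepsilon_k}$, where $C_\gamma$ bounds the ratio between the state distributions of any two policies. The authors conjectured that $C_\gamma$ can be removed, and asked what happens outside linear MDPs.

We show that $C_\gamma$ and the square roots can both be removed without changing the updates. For example, take a uniform initial policy and step sizes $\alpha=1-\gamma$ and $\eta=K$. Then in every linear MDP the normalized returns $R_k$ satisfy

$$
\sum_{k=1}^K (R^*-R_k)\le \frac{2e\log|\mathcal A|}{1-\gamma}+6e\sum_{k=1}^K\varepsilon_k .
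$$

The last policy satisfies the averaged form of this bound, up to a factor of order $\log K$ on the largest error. The growth of $\eta$ with $K$ cannot be avoided: with fixed step sizes the left side can grow linearly even when $C_\gamma=1$ and all errors are zero.

**Related Work.** The strongest comparable result we know of is due to Viano et al. (2022). They analyze a variant of Q-REPS that regularizes feature expectations, in the more general setting of imitation learning. Assuming that the feature covariance of every iterate has smallest eigenvalue at least $\sigma$, they obtain the error term

$$
\left[\frac1{\sigma\eta}\left(\sqrt{\frac{2\alpha}{1-\gamma}}+\sqrt{8\eta}\right)+\sqrt{\frac{18\alpha}{1-\gamma}}\right]\sum_k\sqrt{\varepsilon_k}. \tag{1}
$$

Our counterexamples do not contradict their result. Pacchiano et al. (2021) treat a single tabular REPS problem, with lower bounds on the reference distribution and on all state occupancies. Our main theorem has no coverage assumption of either kind. Huang et al. (2026) study loss of coverage during policy optimization in a different setting, that of post-training.

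Several of our tools come from earlier work. The error formula in Lemma 2 and the first inequality of Lemma 3 are due to Bas-Serrano et al. (2021), and we reprove them for completeness. Applying a Hellinger change of measure to a sum of advantages is an idea of Foster et al. (2024), which we combine with the classical moment argument of Kac. Our last-iterate proof adapts the suffix averaging of Shamir and Zhang (2013). Theorem 3(a) uses an infeasible iterate as the next proximal center, as do Yang and Toh (2022) and Neu and Okolo (2023). The bounds of Yang and Toh are also linear in the errors, but they concern an auxiliary feasible point, which Q-REPS does not compute.

**Notation.** We write $D$ for the relative entropy and $h(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance, so that $h^2(p,q)\le D(p\|q)$. We let $u_+=\max\{u,0\}$.

## 2 BACKGROUND

We work in a finite MDP with states $\mathcal X$, actions $\mathcal A$, rewards $r(x,a)\in[0,1]$, transition function $P$, discount factor $\gamma\in(0,1)$ and initial distribution $\nu_0$. Unreachable states are discarded. For $V\in\mathbb R^{\mathcal X}$, let $(EV)(x,a)=V(x)$ and $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$. The normalized discounted occupancy measures are the nonnegative solutions of

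$$
E^{\mathsf T}d=\gamma P^{\mathsf T}d+(1-\gamma)\nu_0. \tag{2}
$$

Such a $d$ is generated by the policy $\pi_d(a|x)\propto d(x,a)$ and has return $\langle d,r\rangle$. We fix an optimal occupancy measure $d^*$, with return $R^*$. The conditional relative entropy is

$$
H(d\|\pi)=\sum_{x,a}d(x,a)\log\frac{\pi_d(a|x)}{\pi(a|x)},\qquad H(d\|d')=H(d\|\pi_{d'}).
$$

**Q-REPS.** The algorithm starts from a positive policy $\pi_0$. We write $d_k$ and $R_k$ for the occupancy measure and return of $\pi_k$, and $H_0=H(d^*\|d_0)$. If $\pi_0$ is uniform, then $H_0\le\log|\mathcal A|$.

Round $k\ge1$ uses step sizes $\eta_k,\alpha_k>0$ and the reference distribution $m_k=d_{k-1}$. For $Q\in\mathbb R^{\mathcal X\times\mathcal A}$, define

$$
V_Q(x)=\frac1{\alpha_k}\log\sum_a\pi_{k-1}(a|x)e^{\alpha_kQ(x,a)},\qquad \Delta_Q=r+\gamma PV_Q-Q,
$$

$$
\pi_Q=\pi_{k-1}e^{\alpha_k(Q-EV_Q)},\qquad \mu_Q\propto m_ke^{\eta_k\Delta_Q},
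$$

where $\mu_Q$ is normalized to a distribution. The LBE is

$$
\mathcal G_k(Q)=\frac1{\eta_k}\log\sum_{x,a}m_k(x,a)e^{\eta_k\Delta_Q(x,a)}+(1-\gamma)\langle\nu_0,V_Q\rangle .
$$

The algorithm picks $Q_k$ from a class $\mathcal Q$ and sets $\pi_k=\pi_{Q_k}$. We write

$$
\varepsilon_k=\mathcal G_k(Q_k)-\inf_{Q\in\mathcal Q}\mathcal G_k(Q),\qquad \widetilde\mu_k=\mu_{Q_k},\qquad \bar\alpha_k=\frac{\alpha_k}{1-\gamma}.
$$

**Assumption 1 (Factored linear MDP).** $\mathcal Q$ is a linear space that contains $r$ and $PV$ for every $V\in\mathbb R^{\mathcal X}$.

This is the structural assumption of Bas-Serrano et al., stated for the span of the features. It always holds in the *tabular* case $\mathcal Q=\mathbb R^{\mathcal X\times\mathcal A}$.

**The published guarantee.** Consider constant step sizes, and let $B_0=D(d^*\|d_0)/\eta+H_0/\alpha$. Suppose that Assumption 1 holds and that $E^{\mathsf T}d\le C_\gamma E^{\mathsf T}d'$ for all occupancy measures $d,d'$. Theorem 1 of Bas-Serrano et al. asserts that

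$$
\sum_{k=1}^K(R^*-R_k)\le B_0+\sum_{k=1}^K\varepsilon_k+3C_\gamma\left(\sqrt{\bar\alpha}+\sqrt\eta\right)\sum_{k=1}^K\sqrt{\varepsilon_k}. \tag{3}
$$

## 3 Q-REPS WITH CONSTANT STEP SIZES

One cannot improve (3) by deleting its last term, because the bound already fails with exact updates.

**Proposition 1.** *Fix any $\gamma\in(0,1)$, constant step sizes $\eta,\alpha>0$, and $g\in(0,1]$. There are a four-state MDP satisfying Assumption 1 with $C_\gamma=1$ and a positive $\pi_0$ such that Q-REPS with $\varepsilon_k\equiv0$ has*

$$
R^*-R_k\ge g/4\qquad\text{for all }k.
$$

*If $\eta g\ge1$, then moreover $H_0\le\eta g+2+\log(1+\eta/\alpha)$.*

The proof is in Appendix A.2. The cause of the failure is that an exact update matches $\widetilde\mu_k$ and $d_k$ only in their feature expectations. Using $d_k$ as the next reference can therefore increase the divergence from the optimum. The published proof equates this increase with a difference of divergences between state marginals. That step presumes that $\widetilde\mu_k$ has conditional action distribution $\pi_k$, which is false in general.

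With inexact updates, (3) fails in the tabular case too. Take one state, two actions with rewards $1$ and $0$, a uniform $\pi_0$, and $Q_k=-r$. Then $R_k\le e^{-\alpha k}$. Since $V_{Q_k}\le0$, and $\mathcal G_k\ge0$ by (10) below,

$$
\varepsilon_k\le\frac1\eta\log\left(1+R_{k-1}e^{2\eta}\right)\le \frac{e^{2\eta-\alpha(k-1)}}\eta .
$$

The right side of (3) thus stays bounded while the left side grows linearly.

## 4 ANALYSIS

**Error propagation without concentrability.** We charge the effect of changing the reference to the conditional entropy. This costs a factor $1+\lambda_k$ in round $k$, which we absorb into weights $w_k$. For a horizon $K$, define

$$
\lambda_k=\frac{\bar\alpha_k}{\eta_k},\qquad \Lambda_k=\prod_{i=1}^k(1+\lambda_i),\qquad w_k=\frac{\alpha_k}{\Lambda_k},\qquad W_j=\sum_{k=j}^Kw_k .
$$

**Theorem 1.** *Under Assumption 1, for all step sizes and all $K\ge1$, Q-REPS satisfies*

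$$
\sum_{k=1}^Kw_k(R^*-R_k)\le 2H_0+\sum_{k=1}^Kw_k(2+4\bar\alpha_k)\varepsilon_k, \tag{4}
$$

$$
R^*-R_K\le\frac{2H_0}{W_1}+2\sum_{k=1}^{K-1}\frac{w_k\varepsilon_k}{W_{k+1}}+4\bar\alpha_K\varepsilon_K. \tag{5}
$$

The proof is in Appendix A.3. For constant step sizes, Bernoulli's inequality gives $W_1\ge\alpha K/(1+\lambda K)$, so

$$
\frac{H_0}{W_1}\le\frac{H_0}{\alpha K}+\frac{H_0}{(1-\gamma)\eta}. \tag{6}
$$

If $\alpha_k=\alpha$ and $\sum_{k\le K}\lambda_k\le1$, then $\alpha/e\le w_k\le\alpha$, which gives the following.

**Corollary 1.** *Suppose that Assumption 1 holds and $\alpha_k=\alpha$. Let either $\eta_k\ge\bar\alpha K$ for all $k$, or $\eta_k\ge\bar\alpha k(k+1)$ for all $k$. Then*

$$
\sum_{k=1}^K(R^*-R_k)\le\frac{2eH_0}\alpha+e(2+4\bar\alpha)\sum_{k=1}^K\varepsilon_k,
$$

$$
R^*-R_K\le\frac{2eH_0}{\alpha K}+2e\sum_{k=1}^{K-1}\frac{\varepsilon_k}{K-k}+4\bar\alpha\varepsilon_K .
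$$

With $\alpha=1-\gamma$, errors of order $\epsilon$ are thus enough for average suboptimality $\epsilon$. At the same $\alpha$ and any $\eta$, both (1) and (3) require errors of order $\epsilon^2$ or smaller.

**Which schedules tolerate errors.** The weights in Theorem 1 describe the exact boundary between convergence and failure. Call a run *accurate* if $(1+\alpha_k)\varepsilon_k\to0$.

**Theorem 2.** *Fix $\gamma$ and a schedule with $\sum_k\alpha_k=\infty$ and $\sup_k(1+\alpha_k)/\eta_k<\infty$.*

*(a) If $\sum_kw_k=\infty$, then every accurate run under Assumption 1 satisfies $\sum_{k\le K}w_kR_k/\sum_{k\le K}w_k\to R^*$.*

*(b) If $\sum_kw_k<\infty$, then there are a tabular three-state MDP with $R^*=1$, a positive $\pi_0$, and an accurate run with $R_k\to0$.*

The proof is in Appendix A.4. For instance, if $\alpha_k=\alpha$ and $\eta_k=c\bar\alpha k$, then $w_k$ is of order $k^{-1/c}$. Convergence is therefore guaranteed if and only if $c\ge1$.

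**Guarantees for arbitrary constant step sizes.** There are two ways to keep $\eta$ fixed: change the reference distribution, or pay for the coverage of a single policy.

**Theorem 3.** *Let $\eta_k=\eta$ and $\alpha_k=\alpha$ be arbitrary.*

*(a) Suppose that Assumption 1 holds and that the LBE uses $m_1=d_0$ and $m_k=\widetilde\mu_{k-1}$ for $k\ge2$. Then (4) and (5) hold with $w_k=1$ and with $B_0$ in place of $H_0$.*

*(b) In the tabular case, let $C_k=\sum_{x,a}d^*(x,a)^2/d_k(x,a)$. The unmodified algorithm satisfies*

$$
\sum_{k=1}^K(R^*-R_k)\le2B_0+(2+4\bar\alpha)\sum_{k=1}^K\varepsilon_k+\frac4\eta\sum_{k=1}^K\log\left(1+\sqrt{C_k(\eta+\bar\alpha)\varepsilon_k}\right).
$$

The proof is in Appendix A.5. In the tabular case, the assumption behind (1) reads $d_k(x,a)\ge\sigma$ for all pairs, including suboptimal ones. Part (b) replaces the factor $1/\sigma$ by $\sqrt{C_k}\le1/\sqrt\sigma$, which depends only on the pairs that $d^*$ visits.

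**Tightness.** One family of examples gives matching lower bounds for three of the terms above.

**Proposition 2.** *For constant step sizes, $p\in(0,1)$ and $g\in(0,1]$, there are a tabular MDP and a run with $H_0=(1-\gamma)\log(1/p)$ such that, for all $k$,*

$$
R^*-R_k=(1-p)g,\qquad C_k=\frac1p,\qquad
\varepsilon_k\le\min\left\{\frac{p(e^{\eta g}-1)^2}\eta,\ (1-p)g,\ \frac{1+\lambda}{\bar\alpha}\log\frac1p\right\}.
$$

The proof is in Appendix A.4. It has the following consequences.

- Take $g=1$, $p\ge1/2$ and $\lambda\le1$. Then $R^*-R_k\ge(1+\bar\alpha)\varepsilon_k/5$. So the coefficient of $\sum_k\varepsilon_k$ in Corollary 1 is optimal up to a universal constant.
- Take $p=e^{-4\eta g}$. The errors are at most $\sqrt p/\eta$, while the gap is $(1-p)H_0/(4(1-\gamma)\eta)$. So the second term of (6) is needed, including its factor $1/(1-\gamma)$.
- Take $p=1/C\le1/2$ and $g=\eta^{-1}\log(1+\sqrt{C\eta\varepsilon})$, for any $\varepsilon>0$ that makes $g\le1$. The errors are at most $\varepsilon$ and the gap is at least $g/2$. So the last term of Theorem 3(b) is optimal up to a constant when $\bar\alpha\le\eta$.

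**Beyond linear MDPs.** Let $Q_k^\circ$ be the solution of $\Delta_Q=0$ in round $k$. It exists and is unique because $Q\mapsto r+\gamma PV_Q$ is a contraction. Let $Q^\pi$ be the action-value function of $\pi$, and let $\operatorname{dist}(f)=\inf_{Q\in\mathcal Q}\|Q-f\|_\infty$.

**Corollary 2.** *For any MDP and any nonempty class $\mathcal Q$, Theorem 1 and Corollary 1 hold with $\varepsilon_k$ replaced by*

$$
\varepsilon_k+\min\left\{2\operatorname{dist}(Q_k^\circ)+\lambda_k,\ \ 2\operatorname{dist}(Q^{\pi_{k-1}})+\frac{\alpha_k}{8(1-\gamma)^2}\right\}.
$$

The proof is in Appendix A.6. The class need not be linear or closed under any Bellman operator. Under the schedules of Corollary 1, the added terms $\lambda_k$ sum to at most one.

## 5 CONCLUSION

The stability of Q-REPS is governed by the ratios $\alpha_k/((1-\gamma)\eta_k)$. When they are small enough, errors enter linearly and no coverage assumption is needed. When they are constant, even exact updates can fail.

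**Limitations of the results.** Like (3), our bounds concern the population LBE, and we claim no sample-complexity bound. The concentration theorem of Bas-Serrano et al. requires small $\eta$, so it does not in general apply to the schedules of Corollary 1. For large $\eta$, the LBE is sensitive to rarely visited pairs, and minimizing it from samples still calls for exploration or a model. Likewise, the reference $\widetilde\mu_k$ in Theorem 3(a) cannot in general be sampled by running a policy. The sample-complexity corollary of Bas-Serrano et al. was derived from (3) and needs to be re-examined.

## A Omitted proofs

### A.1 Three lemmas

Every $\pi_k$ is positive and every state is reachable, so every $d_k$ is positive. Lemmas 1 and 2 hold for any positive reference distribution $m_k$.

**Lemma 1.** *For every occupancy measure $d$ and every $Q$, the identity*

$$
\langle d,r\rangle-\mathcal G_k(Q)=\frac{D(\mu\|m_k)-D(\mu\|\mu_Q)}{\eta_k}+\frac{H(d\|\pi_{k-1})-H(d\|\pi_Q)}{\alpha_k} \tag{7}
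$$

*holds with $\mu=d$. If Assumption 1 holds and $Q\in\mathcal Q$, it holds for every distribution $\mu$ with $\mu-d\perp\mathcal Q$.*

*Proof.* Let $\rho$ be the first term of $\mathcal G_k(Q)$, so that $\log(\mu_Q/m_k)=\eta_k(\Delta_Q-\rho)$. The right side of (7) equals

$$
\langle\mu,\Delta_Q\rangle-\rho+\langle d,Q-EV_Q\rangle .
$$

In both cases $\langle\mu,\Delta_Q\rangle=\langle d,\Delta_Q\rangle$, in the second because $\Delta_Q\in\mathcal Q$. The expression is thus $\langle d,r+\gamma PV_Q-EV_Q\rangle-\rho$, which equals the left side by (2). ∎

**Lemma 2.** *Under Assumption 1, $\mathcal G_k$ attains its minimum $\mathcal G_k^*$ over $\mathcal Q$. For any minimizer $Q_k^*$, let $\mu_k^*=\mu_{Q_k^*}$ and let $d_k^*$ be the occupancy measure of $\pi_{Q_k^*}$. Then $\mu_k^*-d_k^*\perp\mathcal Q$, $\ \mathcal G_k^*\le\langle d_k^*,r\rangle$, and*

$$
\varepsilon_k=\frac{D(\mu_k^*\|\widetilde\mu_k)}{\eta_k}+\frac{H(d_k^*\|d_k)}{\alpha_k}. \tag{8}
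$$

*Proof.* Apply (7) with $\mu=d=d_{k-1}>0$. It shows that $\log\mu_Q$ and $\log\pi_Q$ are bounded on each sublevel set of $\mathcal G_k$, and hence so are $\Delta_Q-\rho$ and $Q-EV_Q$. Their sum is $r+\gamma PU-EU$, where $U=V_Q+\rho/(1-\gamma)$. Since $\|EU-\gamma PU\|_\infty\ge(1-\gamma)\|U\|_\infty$, the function $U$ is bounded, and so is $Q+\rho/(1-\gamma)$.

Adding a constant to $Q$ does not change $\mathcal G_k(Q)$. Thus $\mathcal G_k$ is continuous with compact sublevel sets on the quotient by constants. The image of $\mathcal Q$ in this quotient is a subspace, so a minimizer exists.

Define $d(x,a)=\left(\gamma P^{\mathsf T}\mu_k^*+(1-\gamma)\nu_0\right)(x)\,\pi_{Q_k^*}(a|x)$. Differentiation gives $\nabla\mathcal G_k(Q_k^*)=d-\mu_k^*$, which must be orthogonal to $\mathcal Q$. As $\mathcal Q$ contains every $PV$, we get $P^{\mathsf T}d=P^{\mathsf T}\mu_k^*$. Hence $d$ satisfies (2), and so $d=d_k^*$.

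Now use (7) with the pair $(\mu_k^*,d_k^*)$. At $Q=Q_k^*$ both subtracted divergences vanish, which gives $\mathcal G_k^*\le\langle d_k^*,r\rangle$. Subtracting the identity at $Q=Q_k$ from the one at $Q=Q_k^*$ gives (8). ∎

The second inequality of the next lemma is what removes the square roots.

**Lemma 3.** *For occupancy measures $d$ and $d'>0$,*

$$
D(d\|d')\le\frac{H(d\|d')}{1-\gamma},\qquad
\sqrt{R^*-\langle d',r\rangle}\le\sqrt{R^*-\langle d,r\rangle}+\sqrt{\frac{2H(d\|d')}{1-\gamma}} .
$$

*Proof.* Let $\tau$ be an independent time with $\Pr(\tau\ge t)=\gamma^t$. Let $p$ and $p'$ be the laws of $(x_0,a_0,\dots,x_\tau,a_\tau)$ under $\pi_d$ and $\pi_{d'}$. For any $f$,

$$
\mathbb E_p\sum_{t\le\tau}f(x_t,a_t)=\frac{\langle d,f\rangle}{1-\gamma}.
$$

In particular $D(p\|p')=H(d\|d')/(1-\gamma)$. The final pair has law $d$ under $p$ and $d'$ under $p'$, so data processing gives the first claim.

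Let $V^*$ be the optimal value function, and define

$$
\psi=EV^*-r-\gamma PV^*\ge0,\qquad \psi_t=\psi(x_t,a_t),\qquad Z=(1-\gamma)\sum_{t\le\tau}\psi_t .
$$

By (2), $s:=\mathbb E_pZ=R^*-\langle d,r\rangle$ and $s':=\mathbb E_{p'}Z=R^*-\langle d',r\rangle$.

Under any policy $\pi$, condition on $\tau\ge t$ and on the history up to $(x_t,a_t)$. The conditional mean of $\sum_{j=t}^\tau\psi_j$ is then $V^*(x_t)-Q^\pi(x_t,a_t)\le1/(1-\gamma)$. Therefore, under both $p$ and $p'$,

$$
\mathbb EZ^2\le2(1-\gamma)^2\,\mathbb E\sum_{t\le\tau}\psi_t\sum_{j=t}^\tau\psi_j\le2\,\mathbb EZ .
$$

By Cauchy–Schwarz,

$$
s'-s=\sum\left(\sqrt{p'}-\sqrt p\right)\left(\sqrt{p'}+\sqrt p\right)Z\le h(p,p')\left(\sqrt{2s'}+\sqrt{2s}\right).
$$

Hence $\sqrt{s'}-\sqrt s\le\sqrt2\,h(p,p')\le\sqrt{2D(p\|p')}$. ∎

We record two consequences. Under Assumption 1, let $\delta_k=R^*-\mathcal G_k^*$. Lemma 2 gives $R^*-\langle d_k^*,r\rangle\le\delta_k$ and $H(d_k^*\|d_k)\le\alpha_k\varepsilon_k$. Lemma 3 then gives

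$$
R^*-R_k\le\left(\sqrt{\delta_k}+\sqrt{2\bar\alpha_k\varepsilon_k}\right)^2\le2\delta_k+4\bar\alpha_k\varepsilon_k. \tag{9}
$$

Next, let $m_k=d_{k-1}$ and take $\mu=d$ in (7). Drop $D(d\|\mu_Q)$ and bound $D(d\|d_{k-1})$ by Lemma 3. In any MDP and for any $Q$, this gives

$$
\langle d,r\rangle-\mathcal G_k(Q)\le\frac{(1+\lambda_k)H(d\|d_{k-1})-H(d\|\pi_Q)}{\alpha_k}. \tag{10}
$$

The choice $d=d_{k-1}$ shows that $\mathcal G_k\ge R_{k-1}\ge0$.

### A.2 The proof of Proposition 1

Set

$$
G=\eta g,\qquad s=\frac\alpha\eta,\qquad \kappa=\frac\alpha{\alpha+\eta},\qquad M=\frac6\kappa,\qquad c=\frac{\kappa^2Ge^{-3G}}{180}.
$$

Note that $s(1-\kappa)=\kappa$. Write $\operatorname{lo}(u)=\log\frac u{1-u}$.

**The MDP.** The states are $x,y,z_1,z_0$, with $\nu_0=(\frac13,\frac13,\frac16,\frac16)$. Every transition draws the next state from $\nu_0$, so $C_\gamma=1$. States $x$ and $y$ have actions $+$ and $-$. States $z_1$ and $z_0$ have one action, or equivalently two actions with identical features. Define the rewards and a vector $v$ by

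| | $(x,+)$ | $(x,-)$ | $(y,+)$ | $(y,-)$ | $z_1$ | $z_0$ |
|---|---|---|---|---|---|---|
| $r$ | $g$ | $0$ | $g$ | $0$ | $g$ | $0$ |
| $v$ | $1$ | $-1$ | $-M$ | $M$ | $M-1$ | $1-M$ |

Let $\mathcal Q=v^\perp$. This space contains $r$ and the constants, and every $PV$ is constant, so Assumption 1 holds.

Let $p_k=\pi_k(+|x)$ and $q_k=\pi_k(-|y)$, and start from $\operatorname{lo}(p_0)=\log c$ and $q_0=1/2$. We show by induction that

$$
q_k\le\tfrac12,\qquad \operatorname{lo}(p_k)\le\operatorname{lo}(q_k)+\log c. \tag{11}
$$

**One exact update.** Write $p,q$ for the values before round $k$ and $p',q'$ for the values after it. By Lemma 2, $\widetilde\mu_k=d_k+(t/3)v$ for some real $t$. Let $\ell=\log(\widetilde\mu_k/d_{k-1})$, and define

$$
\begin{aligned}
J_x&=\ell(x,+)-\ell(x,-)=\operatorname{lo}(p'+t)-\operatorname{lo}(p),\\
J_y&=\ell(y,-)-\ell(y,+)=\operatorname{lo}(q'+Mt)-\operatorname{lo}(q),\\
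J_z&=\ell(z_1)-\ell(z_0)=\operatorname{lo}\left(\tfrac12+(M-1)t\right).
\end{aligned}
$$

Up to an additive constant, $\ell=\eta(r-Q_k)$. Hence $\langle v,\ell\rangle=0$, that is,

$$
J_x+MJ_y+(M-1)J_z=0. \tag{12}
$$

For the same reason, the policy update reads

$$
\operatorname{lo}(p')=\operatorname{lo}(p)+s(G-J_x),\qquad \operatorname{lo}(q')=\operatorname{lo}(q)-s(G+J_y). \tag{13}
$$

**We claim that $J_x\ge2G$.** Suppose otherwise, and let $o=e^{\operatorname{lo}(q)}\le1$. By (11),

$$
t<p'+t\le e^{\operatorname{lo}(p)+J_x}<c\,o\,e^{2G},\qquad\text{so}\qquad Mt<\frac{\kappa Ge^{-G}o}{30}. \tag{14}
$$

If $J_y>-\kappa G/2$, then $\operatorname{lo}(q'+Mt)>\operatorname{lo}(q)-\kappa G/2$, while (13) gives

$$
\operatorname{lo}(q')<\operatorname{lo}(q)-s(1-\kappa)G=\operatorname{lo}(q)-\kappa G .
$$

The inverse of $\operatorname{lo}$ has derivative at least $e^u/4$ at each $u\le0$. Integrating over $[\operatorname{lo}(q)-\kappa G,\ \operatorname{lo}(q)-\kappa G/2]$ gives $Mt>\kappa Ge^{-G}o/8$, which contradicts (14). Thus $J_y\le-\kappa G/2$, that is, $MJ_y\le-3G$.

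By convexity, $\operatorname{lo}(\frac12+u)\le5u$ for $u\in[0,\frac14]$. By (14), $(M-1)t\le\kappa Ge^{-G}/30\le1/4$. Therefore $J_z\le\kappa G/6$, and so $(M-1)J_z\le G$. Now (12) gives $J_x\ge2G$, contrary to our supposition. This proves the claim.

**The induction step.** By the claim and (13), $\operatorname{lo}(p')\le\operatorname{lo}(p)-sG$. Since also $J_x>0$, we have $p'<p<p'+t$, so $t>0$. Then $J_z>0$, and (12) forces $J_y<0$. Hence $\operatorname{lo}(q')>\operatorname{lo}(q)-sG$, which preserves the second part of (11).

Moreover, $t>0$ gives $J_y>\operatorname{lo}(q')-\operatorname{lo}(q)=-s(G+J_y)$. This implies $J_y>-\kappa G>-G$, so $q'<q$. This preserves the first part of (11).

It follows that $p_k\le c\le1/4$ for all $k$, and therefore $R^*-R_k\ge g(1-p_k)/3\ge g/4$. Finally, if $G\ge1$, then

$$
H_0=\frac13\log\left(2+\frac2c\right)\le\frac13\log\frac{362e^{3G}}{\kappa^2}\le G+2+\log\left(1+\frac\eta\alpha\right).\qquad∎
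$$

### A.3 The proof of Theorem 1

Take $Q=Q_k$ in (10) and multiply by $w_k$. With $\Lambda_0=1$, every occupancy measure $d$ satisfies

$$
w_k\left(\langle d,r\rangle-\mathcal G_k^*-\varepsilon_k\right)\le\frac{H(d\|d_{k-1})}{\Lambda_{k-1}}-\frac{H(d\|d_k)}{\Lambda_k}. \tag{15}
$$

Let $T_j=\sum_{k=j}^Kw_k\varepsilon_k$. Summing (15) with $d=d^*$ gives

$$
\sum_{k=1}^Kw_k\delta_k\le H_0+T_1. \tag{16}
$$

Together with (9), this proves (4).

For the last iterate, fix $1\le j<K$ and sum (15) over $k>j$ with $d=d_j^*$. Lemma 2 gives $\langle d_j^*,r\rangle\ge\mathcal G_j^*$ and $H(d_j^*\|d_j)/\Lambda_j\le w_j\varepsilon_j$, so

$$
\sum_{k=j+1}^Kw_k(\delta_k-\delta_j)\le T_j. \tag{17}
$$

Let $S_j=W_j^{-1}\sum_{k=j}^Kw_k\delta_k$. By (17),

$$
S_{j+1}-S_j=\frac{w_j}{W_j}(S_{j+1}-\delta_j)\le T_j\left(\frac1{W_{j+1}}-\frac1{W_j}\right).
$$

Sum over $j$, bound $S_1$ by (16), and collect the coefficient of each $\varepsilon_k$. This yields

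$$
\delta_K=S_K\le\frac{H_0}{W_1}+\sum_{k=1}^{K-1}\frac{w_k\varepsilon_k}{W_{k+1}}+\varepsilon_K .
$$

The value $\delta_K$ does not depend on $Q_K$. Applying this inequality to the run whose last update is exact therefore removes the final term. Substituting into (9) proves (5). ∎

### A.4 The proofs of Theorem 2 and Proposition 2

Theorem 2(a) follows by dividing (4) by $\sum_{k\le K}w_k$, since weighted averages of a null sequence tend to zero when the sum of the weights diverges.

The remaining claims use the same MDP. The initial state $x_0$ has actions $+$ and $-$, which lead to absorbing single-action states $x_+$ and $x_-$. Call $(x_0,+)$ and $x_+$ the *good branch*. The reward is $g$ on the good branch and $0$ elsewhere. With $p_k=\pi_k(+|x_0)$, the good branch has $d_k$-mass $p_k$. Thus $R_k=p_kg$ and $R^*=g$.

Let $Q^{(u)}$ equal $u/(1-\gamma)$ on the good branch and $0$ elsewhere. Its Bellman error is $g-u$ on the good branch and $0$ elsewhere. Writing $p=p_{k-1}$, we obtain

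$$
\mathcal G_k(Q^{(u)})=\frac1{\eta_k}\log\left(1-p+pe^{\eta_k(g-u)}\right)+\frac1{\bar\alpha_k}\log\left(1-p+pe^{\bar\alpha_ku}\right). \tag{18}
$$

Let $L_k=\log\frac{1-p_k}{p_k}$. The choice $Q_k=Q^{(u)}$ gives $L_k=L_{k-1}-\bar\alpha_ku$.

*Proof of Theorem 2(b).* Take $g=1$. Since $\sum_k\alpha_k=\infty$ and $\sum_kw_k<\infty$, we have $\Lambda_k\to\infty$. The terms $\lambda_k/\Lambda_k=1/\Lambda_{k-1}-1/\Lambda_k$ are summable, so there are $b_k\ge0$ with $b_k\to\infty$ and $\sum_k\lambda_kb_k/\Lambda_k<\infty$. Choose

$$
L_0=1+\sum_{k=1}^\infty\frac{\bar\alpha_k+\lambda_kb_k}{\Lambda_k}<\infty,\qquad u_k=1-\frac{(L_{k-1}-b_k)_+}{\eta_k},\qquad Q_k=Q^{(u_k)} .
$$

Then $L_k\ge(1+\lambda_k)L_{k-1}-\bar\alpha_k-\lambda_kb_k$. Dividing by $\Lambda_k$ and summing gives $L_k\ge\Lambda_k$, so $R_k=p_k\to0$.

It remains to show that the run is accurate. The first term of (18) is zero if $L_{k-1}\le b_k$. Otherwise $pe^{\eta_k(1-u_k)}=(1-p)e^{-b_k}$, and the term is at most $e^{-b_k}/\eta_k$.

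Call the second term $f(u)$. It is convex, with $f(0)=0$ and $f'(u_k)=p_k$, so $f(u_k)\le u_kp_k\le p_k$. Also,

$$
\bar\alpha_kf(u_k)=\log\frac{1-p_{k-1}}{1-p_k}\le-\log(1-p_k).
$$

Since $\mathcal G_k\ge0$, we have $\varepsilon_k\le\mathcal G_k(Q_k)$. Therefore

$$
(1+\bar\alpha_k)\varepsilon_k\le\frac{1+\bar\alpha_k}{\eta_k}e^{-b_k}+p_k-\log(1-p_k)\to0.\qquad∎
$$

*Proof of Proposition 2.* Take $p_0=p$ and $Q_k=0$, so that the policy never changes. On the good branch $d_k=p\,d^*$, which gives the stated values of $H_0$, $C_k$ and $R^*-R_k$. Using $\mathcal G_k\ge R_{k-1}=pg$ and (18),

$$
\varepsilon_k\le\frac p\eta\left(e^{\eta g}-1-\eta g\right)\le\frac p\eta\left(e^{\eta g}-1\right)^2 .
$$

Equation (18) also gives $\mathcal G_k(0)\le g$, which yields the second bound. Finally, (10) with $d=d^*$ gives $\mathcal G_k\ge g-(1+\lambda)H_0/\alpha$, which yields the third. ∎

### A.5 The proof of Theorem 3

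*(a)* Set $\widetilde\mu_0=d_0$ and $F_k(\mu,d)=D(\mu\|\widetilde\mu_k)/\eta+H(d\|d_k)/\alpha$. For any pair $(\mu,d)$ allowed in Lemma 1, identity (7) becomes

$$
\langle d,r\rangle-\mathcal G_k^*-\varepsilon_k=F_{k-1}(\mu,d)-F_k(\mu,d).
$$

Summing with the pair $(d^*,d^*)$ gives (16) with $w_k=1$ and $B_0$ in place of $H_0$. Summing over $k>j$ with the pair $(\mu_j^*,d_j^*)$ gives (17), because $F_j(\mu_j^*,d_j^*)=\varepsilon_j$ by (8). The rest of Appendix A.3 uses only (9), (16) and (17), so it applies unchanged.

*(b)* Sum (7) with $\mu=d=d^*$ and $Q=Q_k$, adding and subtracting $D(d^*\|d_k)/\eta$ in each round. This gives

$$
\sum_{k=1}^K\delta_k\le B_0+\sum_{k=1}^K\varepsilon_k+\frac1\eta\sum_{k=1}^K\left\langle d^*,\log\frac{\widetilde\mu_k}{d_k}\right\rangle .
$$

By Jensen's inequality and Cauchy–Schwarz,

$$
\left\langle d^*,\log\frac{\widetilde\mu_k}{d_k}\right\rangle
\le2\log\left(1+\sum_{x,a}\frac{d^*}{\sqrt{d_k}}\left(\sqrt{\widetilde\mu_k}-\sqrt{d_k}\right)\right)
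\le2\log\left(1+\sqrt{C_k}\,h(\widetilde\mu_k,d_k)\right).
$$

In the tabular case $\mu_k^*=d_k^*$. So (8) and Lemma 3 give $D(d_k^*\|\widetilde\mu_k)/\eta+D(d_k^*\|d_k)/\bar\alpha\le\varepsilon_k$. By the triangle inequality and Cauchy–Schwarz,

$$
h(\widetilde\mu_k,d_k)\le\sqrt{D(d_k^*\|\widetilde\mu_k)}+\sqrt{D(d_k^*\|d_k)}\le\sqrt{(\eta+\bar\alpha)\varepsilon_k}.
$$

Combining the three displays with (9) proves the claim. ∎

### A.6 The proof of Corollary 2

A run with class $\mathcal Q$ is also a tabular run, with errors $\mathcal G_k(Q_k)-\min\mathcal G_k$, where the minimum is over all functions. It suffices to bound these errors. The map $Q\mapsto V_Q$ is $1$-Lipschitz in the supremum norm, so $\mathcal G_k$ is $2$-Lipschitz. Hence, for every $f$,

$$
\mathcal G_k(Q_k)-\min\mathcal G_k\le\varepsilon_k+2\operatorname{dist}(f)+\mathcal G_k(f)-\min\mathcal G_k .
$$

First take $f=Q_k^\circ$, and let $d^\circ$ be the occupancy measure of $\pi_f$. Since $\mu_f=d_{k-1}$, identity (7) gives

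$$
\frac{H(d^\circ\|d_{k-1})}{\alpha_k}=\langle d^\circ,r\rangle-\mathcal G_k(f)\le1 .
$$

Then (10) with $d=d^\circ$ shows that $\min\mathcal G_k\ge\mathcal G_k(f)-\lambda_k$.

Next take $f=Q^{\pi_{k-1}}$, whose values lie in $[0,1/(1-\gamma)]$. Let $\xi=\alpha_k/(8(1-\gamma)^2)$, and let $V^{\pi_{k-1}}$ be the value function of $\pi_{k-1}$. Hoeffding's lemma gives $V_f\le V^{\pi_{k-1}}+\xi$, and thus $\Delta_f\le\gamma\xi$. Therefore

$$
\mathcal G_k(f)\le R_{k-1}+\xi\le\min\mathcal G_k+\xi.\qquad∎
$$
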